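# The Complexity of Kernel Hyperparameter Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel hyperparameter path provides a certified ε-approximate solution of a learning problem for every value of the kernel parameter. The known method trains $O(1/\varepsilon)$ models, and this has been regarded as optimal. We determine the true exponents, both for the size of a path and for the cost of computing it.

For every kernel machine with a convex Lipschitz loss and $p$ smoothly entering hyperparameters, $O(\varepsilon^{-p/2})$ models suffice, independently of the sample size, the input dimension and the condition number of the kernel matrix. For one hyperparameter, the exponent $1/2$ is optimal already for Gaussian support vector machines on the real line. For analytic kernel families, the whole path can be computed with $\tilde O(\varepsilon^{-2/3})$ kernel matrix-vector products, and deterministic algorithms need $\Omega(\varepsilon^{-2/3})$. Sparse robust kernel regression is provably harder: its Gaussian bandwidth path has size $\tilde\Theta(1/\varepsilon)$.

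## 1. Introduction

Kernel machines are trained by solving problems of the form

$$\min_{w\in\mathbb R^n,\;b\in\mathbb R}\; P_t(w,b)=\frac\lambda2\,w^TK_tw+l(K_tw+b\mathbf 1),\qquad l(u)=\frac1n\sum_{i=1}^n l_i(u_i).\tag{1}$$

The losses $l_i\ge0$ are convex and 1-Lipschitz, with $l(0)\le1$. We assume that the minimum is attained for every kernel matrix, and write $V(t)$ for the optimal value. The hinge loss gives the support vector machine (SVM) with cost parameter $1/(\lambda n)$.

The kernel matrix $K_t$ is positive semidefinite, has diagonal at most one, and depends on hyperparameters $t\in[0,1]^p$. We assume that this family extends to $[-1,2]^p$, where the first and second derivatives of every entry in every unit direction are bounded by $M\ge1$. The Gaussian kernel

$$k_t(x,x')=\exp(-\gamma\|x-x'\|^2),\qquad \gamma=e^t,$$

has $M=1$ on every data set and at every $t$. So does its variant with one bandwidth per feature. Longer parameter intervals are cut into unit pieces. Throughout, $\lambda\le1$ and $\varepsilon\le1/2$, and a tilde hides powers of $\log(1/(\lambda\varepsilon))$.

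We ask how large an ε-approximate solution of (1) for all $t$ must be, and how much work it takes to compute one. We seek bounds that are uniform in the data.

**Related work and contributions.** Hastie et al. (2004) traced the exact regularization path of the SVM and reported a cost comparable to that of a single fit. Wang et al. (2007) traced the exact kernel path. Exact paths can be exponentially long (Gärtner et al., 2012; Mairal & Yu, 2012), which motivates approximation.

Concavely parameterized problems, including regularization paths, have approximate paths of complexity $O(1/\sqrt\varepsilon)$ (Giesen et al., 2012). Ndiaye et al. (2019) refined such bounds for regular losses. Liu & Grigas (2023) and Dong et al. (2025) obtained faster rates for smooth objectives.

Kernel paths with the hinge loss are neither concavely parameterized nor smooth. For them Giesen, Laue & Wieschollek (2014) proved the bound $O(1/\varepsilon)$, which Blechschmidt et al. (2015) extended to $O(\varepsilon^{-p})$. These bounds were considered optimal because of lower bounds for abstract Lipschitz-parameterized problems, going back to Giesen et al. (2010). To our knowledge, no better exponent has been published for these kernel machines.

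We prove the following.

1. **Size.** Problem (1) has paths of complexity $O((\lambda\varepsilon)^{-p/2})$ for fixed $p$ and $M$ (Theorems 2 and 3). For $p=1$ and the Gaussian SVM, even storing the optimal values takes $\Omega(\varepsilon^{-1/2})$ bits (Theorem 6).
2. **Cost.** For analytic families with $p=1$, the whole path takes $\tilde O((\lambda\varepsilon)^{-2/3})$ kernel matrix-vector products (Theorem 4). This is asymptotically fewer *products* than the earlier method needs *trainings*. The exponent is optimal for deterministic algorithms (Theorem 8). A single fit takes only $\tilde O((\lambda\varepsilon)^{-1/3})$ products, so in this model a path provably costs more than a fit.
3. **Separation.** For sparse robust kernel regression, the second application of Giesen et al. (2014), the exponent one is correct (Theorem 9).

The upper bounds come from interpolating fitted values instead of coefficients. This uses the joint convexity of $z^TK^{-1}z$, familiar from kernel learning (Lanckriet et al., 2004), together with the approximation of convex functions (Dudley, 1974; Bronshteyn & Ivanov, 1975; Rote, 1992). Other borrowed ideas are credited where they are used.

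## 2. Duality and approximate solution paths

**Fenchel duality.** Write $\|v\|_K^2=v^TKv$. The dual of (1) maximizes

$$D_t(\alpha)=-l^*(-\lambda\alpha)-\frac\lambda2\|\alpha\|_{K_t}^2$$

over all $\alpha$ with $\mathbf 1^T\alpha=0$ and $l^*(-\lambda\alpha)<\infty$. This feasible region does not depend on $t$, and its elements satisfy $\|\alpha\|_1\le1/\lambda$. Put

$$B=M/\lambda .$$

The first and second derivatives of $t\mapsto D_t(\alpha)$ in unit directions are then bounded by $B/2$.

**Duality gap.** With $u=K_tw+b\mathbf 1$ we have

$$P_t(w,b)-D_t(\alpha)=\frac\lambda2\|w-\alpha\|_{K_t}^2+\Phi(u,\alpha),\qquad \Phi(u,\alpha)=l(u)+l^*(-\lambda\alpha)+\lambda\alpha^Tu\ge0.\tag{2}$$

Strong duality holds because $l$ is finite. At an optimal pair we may take $w=\alpha$, and $-\lambda\alpha\in\partial l(u)$.

**Approximate solution path.** An *ε-path* assigns to every $t$ a primal point and a feasible dual point with gap at most ε. Following Giesen et al. (2014), its *complexity* is the number of solved instances from which it is computed. Our paths are explicit piecewise polynomials. Once computed, they can be evaluated without access to the kernel.

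**Interpolating fitted values.** The primal objective is in general neither smooth nor convex in $t$. Nevertheless, primal points can be combined with an error of second order.

**Lemma 1.** *Let $t=\sum_j\theta_jt_j$ be a convex combination of points $t_0,t_1,\dots\in[0,1]^p$ with pairwise distances at most $h\le1/2$. Let $P_{t_j}(w_j,b_j)\le2$ for all $j$. Put*

$$\mu=3nMh^2,\qquad \bar K=\sum_j\theta_jK_{t_j},\qquad z=\sum_j\theta_jK_{t_j}w_j,\qquad b=\sum_j\theta_jb_j,$$

$$H=K_{t_0}+\mu I,\qquad T=H^{-1}(K_{t_0}-\bar K),\qquad w^{(q)}=\sum_{i=0}^{q-1}T^iH^{-1}z .$$

*Then $w^{(q)}$ is a polynomial of degree at most $q$ in $\theta$, and*

$$P_t(w^{(q)},b)\le\sum_j\theta_jP_{t_j}(w_j,b_j)+3Bh^2+16\cdot2^{-q}/\sqrt\lambda .$$

*Proof.* First consider $w=(\bar K+\mu I)^{-1}z$. Taylor's theorem gives $\|\bar K-K_t\|\le\mu$, so $R=\bar K+\mu I-K_t$ satisfies $0\preceq R\preceq2\mu I$. We have

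$$2w^Tz\le\|w\|_{\bar K}^2+\sum_j\theta_j\|w_j\|_{K_{t_j}}^2\le w^Tz+\sum_j\theta_j\|w_j\|_{K_{t_j}}^2 ,$$

and hence $w^Tz\le\sum_j\theta_j\|w_j\|_{K_{t_j}}^2\le4/\lambda$.

Let $r=\|w\|_R$. Then $\|w\|_{K_t}^2=w^Tz-r^2$ and $K_tw=z-Rw$, with $\|Rw\|\le\sqrt{2\mu}\,r$. The function $l$ is convex and $n^{-1/2}$-Lipschitz, so

$$P_t(w,b)-\sum_j\theta_jP_{t_j}(w_j,b_j)\le\sqrt{2\mu/n}\;r-\frac\lambda2r^2\le\frac{\mu}{\lambda n}=3Bh^2 .$$

To pass to $w^{(q)}$ we use a matrix form of an inequality of Glaeser (1963). For $v=t_j-t_0$,

$$0\preceq K_{t_0\pm2v}\preceq K_{t_0}\pm2\,\partial_vK_{t_0}+2nMh^2I .$$

Together with the Taylor expansion of $K_{t_j}$, this gives

$$\pm(K_{t_j}-K_{t_0})\preceq\tfrac12K_{t_0}+\tfrac32nMh^2I=\tfrac12H.$$

Thus $T$ has norm at most $1/2$ with respect to $\|\cdot\|_H$, and $\frac12H\preceq\bar K+\mu I\preceq\frac32H$. Since $w-w^{(q)}=T^qw$,

$$e:=\|w-w^{(q)}\|_{K_t}\le2^{-q}\sqrt{3\,w^Tz}\le4\cdot2^{-q}/\sqrt\lambda .$$

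Replacing $w$ by $w^{(q)}$ changes each fitted value by at most $e$. It changes the regularizer by at most $\lambda\|w\|_{K_t}e+\lambda e^2/2\le3e$. ∎

**Theorem 2.** *Problem (1) has an ε-path of complexity at most*

$$\left(2+8\sqrt{\frac{pM}{\lambda\varepsilon}}\right)^p .$$

*Its dual part uses only the stored dual solutions. Its primal part is a polynomial of degree $O(\log(1/(\lambda\varepsilon)))$ on each simplex of a triangulation whose vertices are stored parameters.*

*Proof.* On $[0,1]^p$ define

$$\varphi_\alpha(t)=D_t(\alpha)+B\|t\|^2,\qquad W(t)=\max_\alpha\varphi_\alpha(t)=V(t)+B\|t\|^2 .$$

These functions are $B$-strongly convex, and their coordinatewise slopes lie in $[-B/2,5B/2]$. The conjugate

$$W^*(g)=\max_{t\in[0,1]^p}\;g^Tt-W(t)$$

has a unique maximizer $t(g)=\nabla W^*(g)$, which is $1/B$-Lipschitz in $g$. By the minimax theorem there is a dual solution $\alpha(g)$, optimal at $t(g)$, such that

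$$\varphi_{\alpha(g)}(t)\ge g^Tt-W^*(g)\quad\text{for all }t\in[0,1]^p.\tag{3}$$

Put $\eta=\varepsilon/32$. Take a regular grid on $[-B,3B]^p$, including the boundary, with $\lceil8\sqrt{pB/\varepsilon}\rceil$ intervals per axis. Every $g$ in this box has a nearest grid point $\hat g$ with $\|g-\hat g\|^2/(2B)\le\eta$. For each grid point, store $t(\hat g)$, $\alpha(\hat g)$ and an optimal primal solution.

*Dual part.* Given $t$, let $g=\nabla\varphi_\alpha(t)$ for a dual solution $\alpha$ that is optimal at $t$. Then $g$ lies in the box and $t=t(g)$. By (3) and the smoothness of $W^*$,

$$\varphi_{\alpha(\hat g)}(t)\ge\hat g^Tt-W^*(\hat g)\ge g^Tt-W^*(g)-\eta=W(t)-\eta .$$

So the grid point that maximizes the right-hand side of (3) provides an η-optimal dual solution.

*Primal part.* Smoothness also gives, for $g$ in the box,

$$g^Tt(\hat g)-W(t(\hat g))\ge W^*(g)-\eta.\tag{4}$$

For $g$ outside the box, let $g'$ be its projection onto the box and $\hat g$ the grid point nearest to $g'$. The slope bounds force $t(\hat g)_a=1$ whenever $g_a>3B$, and $t(\hat g)_a=0$ whenever $g_a<-B$. Hence $t(\hat g)$ maximizes $(g-g')^Tt$ on the cube, and (4) for $g'$ implies (4) for $g$.

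Let $\overline W$ be the lower convex envelope of the stored points $(t_j,W(t_j))$. Inequality (4) says that $\overline W^*\ge W^*-\eta$. Therefore $\overline W\le W+\eta$ on the whole cube.

Triangulate the facets of the envelope without adding vertices. If $t=\sum_j\theta_jt_j$ lies in one of the simplices, then $\sum_j\theta_jW(t_j)\le W(t)+\eta$. By convexity of $\|\cdot\|^2$ it follows that

$$\sum_j\theta_jV(t_j)\le V(t)+\eta .$$

At the midpoint of an edge, strong convexity gives $B\|t_i-t_j\|^2/8\le\eta$. Apply Lemma 1 with $h^2=8\eta/B$, and choose $q$ so that its last term is at most η. The primal error is at most $26\eta$, and the gap is at most $27\eta<\varepsilon$. ∎

**Lower bounds.** Counting solved instances gives no lower bound unless the update rule is restricted. We therefore use fat-shattering (Kearns & Schapire, 1994), which is independent of the rule.

A class of instances with $p=1$ *encodes $N$ bits at accuracy ε* if there are parameters $t_1<\dots<t_N$ and thresholds $\vartheta_1,\dots,\vartheta_N$ with the following property: for every $s\in\{\pm1\}^N$, some instance satisfies

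$$s_j\,(V(t_j)-\vartheta_j)\ge2\varepsilon\quad\text{for all }j.$$

Any description that determines $V$ up to ε then needs $\Omega(N)$ bits in the worst case.

Suppose also that every $V$ in the class is within less than $2\varepsilon$ of a piecewise polynomial with $k$ pieces of degree $q$. Then

$$2k(q+1)\ge N.\tag{5}$$

To see this, subtract the approximations for the two alternating sign vectors. The difference alternates in sign on the $t_j$ and has at most $2k$ pieces. Each piece contains at most $q+1$ of the $t_j$.

## 3. Approximate path tracking algorithm

The proof of Theorem 2 solves one convex-concave saddle point problem per grid point. For $p=1$, an ordinary solver that returns a pair with gap at most $\varepsilon/8$ is enough. Put $h=\sqrt{\varepsilon/(8B)}$.

1. Call the solver at $0$ and $1$.
2. For an interval $[t_0,t_1]$ with dual solutions $\alpha_0,\alpha_1$ at its ends, compute
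$$\Delta=D_{t_0}(\alpha_0)-D_{t_0}(\alpha_1)+D_{t_1}(\alpha_1)-D_{t_1}(\alpha_0).$$
If $t_1-t_0>h$ or $\Delta>\varepsilon$, call the solver at the midpoint and process both halves.
3. Otherwise interpolate the dual solutions linearly and the primal solutions by Lemma 1, with $16\cdot2^{-q}/\sqrt\lambda\le\varepsilon/8$.

The only linear systems outside the solver have the matrix $H$. Its condition number is at most $1+3/(\lambda\varepsilon)$, even when the kernel matrix is singular.

**Theorem 3.** *The algorithm calls the solver at most $2+20\sqrt{M/(\lambda\varepsilon)}$ times and returns a path with gap at most $0.9\,\varepsilon$.*

*Proof.* Let $t=\theta_0t_0+\theta_1t_1$ lie in an accepted interval. By concavity in $\alpha$ and the bound on the second derivative in $t$,

$$D_t(\theta_0\alpha_0+\theta_1\alpha_1)\ge\sum_{i,j}\theta_i\theta_jD_{t_i}(\alpha_j)-\frac{Bh^2}{16}=\sum_j\theta_jD_{t_j}(\alpha_j)-\theta_0\theta_1\Delta-\frac{Bh^2}{16}.$$

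With Lemma 1, the gap is at most $\frac\varepsilon8+\frac\varepsilon4+\frac{49}{16}Bh^2+\frac\varepsilon8<0.9\,\varepsilon$.

For the count, consider $\varphi_\alpha$ and $W$ on $[-1,2]$, where their slopes lie in an interval of length $7B$. Let $r=t_1-t_0$. We have

$$\Delta=\varphi_{\alpha_0}(t_0)-\varphi_{\alpha_0}(t_1)+\varphi_{\alpha_1}(t_1)-\varphi_{\alpha_1}(t_0).$$

Each $\varphi_{\alpha_j}$ is convex, lies below $W$, and is within $\varepsilon/8$ of $W$ at $t_j$. Hence

$$\Delta-\varepsilon/4\le\big(W(t_1+r)-W(t_1)\big)-\big(W(t_0)-W(t_0-r)\big).$$

The right-hand side is nonnegative. Its sum over all dyadic intervals of length $r$ telescopes to at most $14Br$. So at most $19Br/\varepsilon$ of these intervals have $\Delta>\varepsilon$. The total number of bisections is therefore at most $2/h+38Bh/\varepsilon\le20\sqrt{B/\varepsilon}$. ∎

**Total cost.** We now count the products $v\mapsto K_tv$ used for the entire path. The algorithm knows the loss and has no other access to the kernel. Work with explicitly known low-rank matrices is not counted.

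We share one low-rank model of the kernel among all trainings. Improving such a model only when a step exposes its inaccuracy is an idea used by Karmarkar et al. (2026) for matrix games.

**Theorem 4.** *Let $p=1$ and $M=O(1)$. Suppose that the entries of $K_t$ are analytic and bounded by one for complex $t$ within distance one of $[0,1]$, as they are for the Gaussian kernel. Then a deterministic algorithm computes all coefficients of a piecewise polynomial ε-path with $\tilde O((\lambda\varepsilon)^{-2/3})$ products. A single instance can be solved with $\tilde O((\lambda\varepsilon)^{-1/3})$ products.*

*Proof.* Fix $\rho\in[n\lambda\varepsilon,n]$.

*The model.* Chebyshev interpolation provides $J=O(\log(1/(\lambda\varepsilon)))$ nodes $\tau_i$ and Lagrange polynomials $L_i$ such that, on $[0,1]$,

$$\Big\|K_t-\sum_iL_i(t)K_{\tau_i}\Big\|\le\rho/8,\qquad\sum_i|L_i(t)|\le J.$$

We maintain explicit matrices $\tilde K_i$, initially zero, with $R_i=K_{\tau_i}-\tilde K_i\succeq0$. Put $\tilde K(t)=\sum_iL_i(t)\tilde K_i$.

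Call $v$ a *witness* at $t$ if $\|(K_t-\tilde K(t))v\|>\rho\|v\|/4$. Given a witness, $J$ products find an $i$ with $\|R_iv\|>\rho\|v\|/(8J)$. We then add $R_ivv^TR_i/(v^TR_iv)$ to $\tilde K_i$. The residual stays positive semidefinite, and its trace falls by

$$\frac{\|R_iv\|^2}{v^TR_iv}\ge\frac{\|R_iv\|}{\|v\|}>\frac{\rho}{8J}.$$

Thus there are at most $8J^2n/\rho$ updates during the entire computation.

*The solver.* Consider $F(\alpha)=\psi(\alpha)+\frac12\|\alpha\|_{K_t}^2$, where ψ is known, closed and $\mu$-strongly convex with $\mu=\Theta(n\lambda\varepsilon)$. Put $\kappa=\mu/(\mu+\rho)$.

We use the accelerated proximal point method of Lin et al. (2018) with its relative error criterion. Each iteration specifies a point $y$. It requests an $\alpha$ that minimizes $F+\frac\rho2\|\cdot-y\|^2$ up to error $\frac14\sqrt\kappa\,\rho\|\alpha-y\|^2$. After $i$ iterations, the error in $F$ is at most $2(1-\sqrt\kappa/2)^i$ times the initial error.

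A request is served as follows. If $\tilde K(t)$ has an eigenvalue below $-\rho/4$, its eigenvector is a witness. Otherwise put $\alpha^0=y$ and iterate

$$\alpha^{s+1}=\operatorname{argmin}_\alpha\;\psi(\alpha)+\tfrac12\alpha^T\tilde K(t)\alpha+\alpha^T(K_t-\tilde K(t))\alpha^s+\tfrac\rho2\|\alpha-y\|^2 ,$$

checking whether each step $\alpha^{s+1}-\alpha^s$ is a witness. When a witness is found, update the model and restart the current request.

The displayed objective is $\frac34\rho$-strongly convex. In the absence of witnesses, each step is therefore at most a third as long as the previous one. The requested objective has the subgradient $(K_t-\tilde K(t))(\alpha^{s+1}-\alpha^s)$ at $\alpha^{s+1}$, of norm at most

$$\tfrac\rho4\,3^{-s}\|\alpha^1-y\|\le\tfrac\rho2\,3^{-s}\|\alpha^{s+1}-y\|.$$

By strong convexity, $O(\log(2/\kappa))$ steps meet the request. Consequently, any $k$ such problems, at arbitrary parameters, can be solved to relative error $(\lambda\varepsilon)^{O(1)}$ with a total of

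$$\tilde O\Big(\frac n\rho+k\sqrt{\frac{\rho}{n\lambda\varepsilon}}\Big)\tag{6}$$

products.

*Training.* Maximize the dual for the matrix $K_t+\mu I$ with $\mu=n\lambda\varepsilon/8$. Removing this ridge cannot decrease a dual value. It increases a primal value by at most

$$\mu\|w\|/\sqrt n-\lambda\mu\|w\|^2/2\le\varepsilon/16.$$

The starting point $\alpha=0$ has dual error at most one. By strong concavity, a dual error $(\lambda\varepsilon)^{O(1)}\le\varepsilon/32$ ensures $\|\alpha-\alpha^*\|_1\le\varepsilon/64$. On the dual feasible region, $P_t(\cdot,b)$ is 2-Lipschitz in the 1-norm. Taking $w=\alpha$ and optimizing the bias thus gives a gap of at most $\varepsilon/8$.

*Interpolation.* On a segment, $T=\theta_1H^{-1}(K_{t_0}-K_{t_1})$. So the coefficients of $w^{(q)}$ require $2q$ linear systems with matrix $H$, which are again problems of the above form. Since $T$ contracts the $H$-norm, relative errors $(\lambda\varepsilon)^{O(1)}$ change the objective by at most $\varepsilon/10$.

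By Theorem 3 we need $k=\tilde O((\lambda\varepsilon)^{-1/2})$ problems in all. Choose $\rho=n(\lambda\varepsilon)^{2/3}$ in (6). For a single instance, choose $k=1$ and $\rho=n(\lambda\varepsilon)^{1/3}$. ∎

## 4. Application: Kernelized SVM

By Theorem 3, the Gaussian SVM needs at most $2+20/\sqrt{\lambda\varepsilon}$ trainings per unit of $\ln\gamma$, on any data. We now show that the exponents for size and cost cannot be improved.

### 4.1. The size of the path

If the constant may depend on the input dimension, a uniform grid and linear interpolation suffice.

**Proposition 5.** *For the Gaussian kernel on $\mathbb R^d$, linear interpolation of optimal pairs with $w=\alpha$ at $t_0$ and $t_1=t_0+h$ has gap at most $(d+2)h^2/\lambda$.*

*Proof.* Write $K_j=K_{t_j}$ and $u_j=K_j\alpha_j+b_j\mathbf 1$. Put $\delta=\alpha_1-\alpha_0$ and $e=\|(K_1-K_0)\delta\|_\infty$.

The kernel is the Fourier transform of the density of $\mathcal N(0,2e^tI)$. The logarithmic $t$-derivative of this density has second moment $d/2$. Cauchy–Schwarz therefore gives $\|(\partial_tK_t)\delta\|_\infty\le\sqrt{d/2}\,\|\delta\|_{K_t}$, and so

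$$e\le h\sqrt{d/2}\,\|\delta\|_{K_0}+h^2/\lambda .$$

Monotonicity of $\partial l$ gives

$$0\ge\delta^T(u_1-u_0)=\|\delta\|_{K_0}^2+\alpha_1^T(K_1-K_0)\delta.$$

Hence both $\|\delta\|_{K_0}^2$ and $-\delta^T(u_1-u_0)$ are at most $e/\lambda$. It follows that $e\le(d/2+2)h^2/\lambda$.

Let bars denote interpolation with weights $\theta_0,\theta_1$. By convexity of $l$ and $l^*$,

$$\Phi(\bar u,\bar\alpha)\le-\lambda\theta_0\theta_1\delta^T(u_1-u_0)\le e/4.$$

The actual fitted values differ from $\bar u$ by $(K_t-\bar K)\bar\alpha-\theta_0\theta_1(K_1-K_0)\delta$. This vector has maximum norm at most $h^2/(8\lambda)+e/4$, and $\Phi(\cdot,\bar\alpha)$ is 2-Lipschitz in that norm. By (2), the gap is at most $3e/4+h^2/(4\lambda)\le(d+2)h^2/\lambda$. ∎

**Theorem 6.** *Fix $\lambda\le1/10$. Gaussian SVMs on the real line with $\gamma\in[1/10,1]$ encode $\Omega(\varepsilon^{-1/2})$ bits at accuracy ε.*

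*Proof.* We write a classifier as $g=f+b$, with $f$ in the reproducing kernel Hilbert space. The hard-margin classifier for the points $\pm1$ with labels $\pm1$ is

$$f_\gamma(x)=\frac{e^{-\gamma(x-1)^2}-e^{-\gamma(x+1)^2}}{1-e^{-4\gamma}}=e^{-\gamma(x^2-1)}\frac{\sinh2\gamma x}{\sinh2\gamma}.$$

It is strictly log-concave on $x>0$, and $f_\gamma(1)=1$. Let $I=[3/2,2]$. Since $f_{1/10}(2)>1>f_1(3/2)$, we have $f_{1/10}>1>f_1$ on $I$. Also, $f_\gamma'<0$ wherever $f_\gamma=1$ in $I$. By compactness there is $\nu\in(0,1]$ such that $|f_\gamma-1|\le2\nu$ implies $f_\gamma'\le-2\nu$ on $I$, for all γ in the range.

*The instances.* Let κ and $\delta\le1/2$ be small constants, with $1/\kappa$ an integer. Put $h=1/(2N)$ and $x_j=3/2+(j-\frac12)h$. For $S\subseteq\{1,\dots,N\}$ we use $n=2N/\kappa$ points.

- Each of the locations $\pm1$ carries a fraction $(1-\kappa)/2$ of the points, with label $\pm1$.
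- For $j\in S$ there are two positive points at $x_j\pm\delta h$.
- For $j\notin S$ there are two positive points at $x_j$.

Let $P^S$, $V_S$ and $g_S=f_S+b_S$ denote the objective, the optimal value and an optimal classifier.

The coefficients of $f_\gamma$ satisfy $\lambda/(1-e^{-4\gamma})<0.31<(1-\kappa)/2$. Thus $f_\gamma$ is optimal if the losses of the points in $I$ are omitted. Those losses contribute at most κ at $f_\gamma$, so $\frac\lambda2\|f_S-f_\gamma\|^2\le\kappa$.

The dual coefficients of the points in $I$ sum to at most $\kappa/\lambda$. For small κ, the total coefficients at $\pm1$ therefore remain strictly between their bounds. Hence $g_S(\pm1)=\pm1$. In particular, $g_S$ is unique and continuous in γ. It is also $O(\sqrt\kappa)$-close to $f_\gamma$ in $C^2$, uniformly in $N$, $S$ and γ.

For all small κ we conclude that $|g_S'|,|g_S''|\le A$ for a constant $A\ge1$, and that $|g_S-1|\le\nu$ implies $g_S'\le-\nu$ on $I$. So $g_S-1$ has at most one zero in $I$. By continuity there are distinct bandwidths $\gamma_j$ at which $g_\emptyset(x_j)=1$. Set $\delta=\nu/(2A)$.

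*Reading the bits.* With $\phi=\max(1-g,0)$,

$$(P^S-P^\emptyset)(g)=\frac\kappa N\sum_{j\in S}e_j(g),\qquad e_j(g)=\frac{\phi(x_j-\delta h)+\phi(x_j+\delta h)}2-\phi(x_j).$$

Let $g\in\{g_S,g_\emptyset\}$. At most one of the intervals $(x_j-\delta h,x_j+\delta h)$ contains a zero of $g-1$, and for it $|e_j|\le A\delta h$. The other terms $|e_j|$ sum to at most $NA\delta^2h^2/2=\nu\delta h/8$. Thus $|(P^S-P^\emptyset)(g)|\le2\kappa h^2$.

Strong convexity now gives $\lambda\|f_S-f_\emptyset\|^2\le4\kappa h^2$. Since $b_S=1-f_S(1)$, for small κ we obtain

$$\|g_S-g_\emptyset\|_\infty\le4h\sqrt{\kappa/\lambda}\le\nu\delta h/4 .$$

At $\gamma_j$, both classifiers therefore cross the level one in the $j$-th interval, have slope at most $-\nu$ on it, and satisfy $e_j\ge\frac38\nu\delta h$.

The difference $V_S-V_\emptyset$ lies between the values of $P^S-P^\emptyset$ at $g_S$ and at $g_\emptyset$. At $\gamma_j$ it is thus at least $\kappa\nu\delta h/(4N)$ if $j\in S$, and at most $\kappa\nu\delta h/(8N)$ otherwise. The two cases are separated by $\Omega(N^{-2})$. ∎

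Suppose that the dual part of an ε-path has $k$ polynomial pieces of degree $q\le\varepsilon^{-1/7}$. Replace $K_t$ by its quadratic Taylor polynomials on $O(\varepsilon^{-1/3})$ subintervals. The SVM dual value then becomes a piecewise polynomial of degree $2q+2$ within $3\varepsilon/2$ of $V$. By (5), $k(q+1)=\Omega(\varepsilon^{-1/2})$ in the worst case. So Proposition 5 is optimal up to a constant in fixed dimension, and Theorem 3 is optimal up to its logarithmic degree.

For $p>1$, the exponent of Theorem 2 is optimal among paths that select one of their stored dual solutions. Fix $\lambda\le1/(4p)$ and use one bandwidth per feature. Take $p$ oppositely labeled pairs, where the $a$-th pair differs by the $a$-th unit vector. Place the pairs so far apart that their interaction changes the dual objective by at most ε. Without interaction, the dual is strongly concave and the optimal coefficients are $\pm1/(1-\exp(-e^{t_a}))$. A fixed dual vector is therefore ε-optimal only on a parameter set of diameter $O(\sqrt\varepsilon)$.

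### 4.2. The cost of the path

We first show that $N$ linear systems with a common matrix can be as hard as $N$ unrelated systems. The proof combines a resisting oracle in the manner of Nemirovsky (1992) with a trace inequality.

Let $L$ be a large integer, and put $N=L^3$, $D=\lfloor L^4/32\rfloor$ and $\omega=1-1/L$. Let $E=(e_1,\dots,e_N)$ consist of the first $N$ unit vectors of $\mathbb R^D$. Call $X=I-\omega U$ *admissible* if $\|U\|\le1$ and $U^TE=0$.

For admissible $X$, the inverse $Z=X^{-1}$ has norm at most $L$. Moreover $EE^T\preceq I-\omega^2UU^T$ and $\omega ZU=Z-I$, so

$$ZEE^TZ^T\preceq Z+Z^T-I.\tag{7}$$

In particular, $\|ZE\|^2\le2L$.

**Lemma 7.** *Suppose that a deterministic algorithm makes at most $D/5$ products with $XX^T$ and outputs $a_1,\dots,a_N$. Then there are an admissible $X$ and an index $j$ with $\|X^Ta_j-Ze_j\|^2\ge L/32$.*

*Proof.* We build $U=\sum_iy_ix_i^T$ during the run. We also maintain a subspace $\mathcal S$, initially spanned by $E$.

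To *fix $U$ on $v$*, first add $v$ to $\mathcal S$. If $v$ is not in the span of the existing $x_i$, take its normalized orthogonal component as a new $x_i$. Choose a unit vector $y_i\perp\mathcal S$, and add it to $\mathcal S$. From then on, $Uv$ and $U^Tv$ never change, and both lie in $\mathcal S$.

The $x_i$ are orthonormal, and so are the $y_i$. The latter are orthogonal to $E$, so $X$ stays admissible. Since $x_{i'}^Ty_i=0$ for $i'\le i$, the matrix $U$ is nilpotent.

Answer a query $v$ by fixing $U$ on $v$ and then on $X^Tv$. After the run, fix $U$ on all outputs. Denote the current objects by $U_0$, $Z_0$ and $\mathcal S_0$. Then $X^Ta_j\in\mathcal S_0$ for all $j$.

Nilpotency gives $\operatorname{tr}Z_0=D$. Taking traces in (7), we find an index $j$ with

$$\|Z_0e_j\|^2\le D/N\le L/32 .$$

Now fix $U$ successively on $e_j,Ue_j,\dots,U^{L-1}e_j$. The whole construction uses at most $3N+4D/5+2L\le D$ dimensions.

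For $1\le k\le L$, the vector $U^ke_j$ has unit length and $U^TU^ke_j=U^{k-1}e_j$. Together with $U^Te_j=0$, this shows that each of $e_j,\dots,U^Le_j$ is orthogonal to all later vectors $U^{k'}e_j$. Hence

$$\|Ze_j\|^2\ge\sum_{k=0}^L\omega^{2k}\ge L/16.$$

The orthogonal projection Π onto $\mathcal S_0$ satisfies $\Pi U=U_0=U_0\Pi$, so $\Pi Ze_j=Z_0e_j$. The squared distance from $Ze_j$ to $\mathcal S_0$ is therefore at least $L/32$. ∎

**Theorem 8.** *Fix $\lambda\le1/300$. Every deterministic algorithm that outputs an explicit ε-path for all SVMs satisfying the assumptions of Theorem 4 needs $\Omega(\varepsilon^{-2/3})$ products in the worst case.*

*Proof.* For admissible $X$, put

$$G=\frac{ZE}{2\sqrt L},\qquad C=(I-G^TG)^{1/2},$$

with columns $G_j$ and $C_j$. By (7), $G^TG\preceq I/2$, so $\|Gv\|\le\|Cv\|$ for all $v$. Let

$$m=\frac1{400N},\qquad \theta_j=2-\frac jN,\qquad \theta_j^\pm=\theta_j\mp\frac1{4N}.$$

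*The instance.* The positive points have the following feature vectors in $\mathbb R\oplus\mathbb R\oplus\mathbb R^D\oplus\mathbb R^N$.

| Points | Feature vector | Fraction of the sample |
|---|---|---|
| Anchor | $(1/2,\,0,\,0,\,0)$ | $1/8$ |
| Switch $(j,\pm)$, $1\le j\le N$ | $(\theta_j^\pm,\,0,\,\pm G_j,\,\pm C_j)$ | $m$ each |
| Sensor $\xi\in\{\pm1\}^D$ | $(0,\,1,\,X^T\xi/(2\sqrt D),\,0)$ | $2^{-D}/4$ each |

Add an identical copy with negative labels in an orthogonal space. Fill the rest of the sample with zero vectors, equally many of each label.

Let $K_t$ be $\lambda\beta$ times the Gram matrix, where $\beta=6e^t$. The entries are at most $30e^2\lambda<1$ in modulus for $\operatorname{Re}t\le2$, so the assumptions hold with $M=1$.

Since $G^TG+C^2=I$ and $XG=E/(2\sqrt L)$, only the inner products between sensors depend on $X$. A product with $K_t$ can thus be simulated by two products with $XX^T$, one for each copy.

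*Optimal solutions.* Fix $j$. We specify $\pi=\lambda\alpha\in[0,1/n]$ on the positive points, mirror it on the negative points, and take $b=0$.

Put the zero vectors, the anchor, and all switches with $\theta_i^\pm<\theta_j$ at their upper bound. These switches are $(j,+)$ and both switches of every $i>j$. Put the other switches at zero. The first coordinate $\sigma_j$ of the π-weighted sum of the feature vectors lies in $[1/16,\,1/16+1/100]$.

Choose $\beta=1/(\sigma_j\theta_j)\in[6,16]$. This determines a parameter $t_j\in[0,1]$ that does not depend on $X$.

Give each copy of sensor ξ the weight $(4/\beta+s(\xi)/4)/n$, where $s$ is odd and $|s|\le1$. These weights are feasible and sum to $1/\beta$. The weighted sum of the vectors ξ is $a=\mathbb E[s(\xi)\xi]/16$.

By Khintchine's inequality, $\mathbb E|\xi^Tv|\ge\|v\|/\sqrt3$. So every $a$ of norm at most $1/(16\sqrt3)$ is attainable. We take

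$$a=-2\sqrt D\,m\,Z^TG_j,\qquad\|a\|\le1/1600.$$

The weighted sum of the positive feature vectors is now

$$(\sigma_j,\;1/\beta,\;0,\;mC_j).$$

The sensors have fitted value one, and the anchor has fitted value at most $1/2$. Switch $(i,\pm)$ has fitted value within $16m=1/(25N)$ of $\theta_i^\pm/\theta_j$, and this ratio differs from one by at least $1/(8N)$. All complementary slackness conditions hold, so the solution is optimal.

*Reduction.* Consider any ε-optimal dual solution at $t_j$. The dual is strongly concave in the weighted feature sum, so this sum is within $\sqrt{2\varepsilon/\beta}\le\sqrt\varepsilon$ of the optimal one.

In the positive copy, let $\hat a$ be the weighted sum of the vectors ξ. Let $\hat m_i$ be the weight of switch $(i,+)$ minus that of switch $(i,-)$. The last two blocks give

$$\Big\|\frac{X^T\hat a}{2\sqrt D}+G\hat m\Big\|\le\sqrt\varepsilon,\qquad\|G\hat m-mG_j\|\le\|C\hat m-mC_j\|\le\sqrt\varepsilon .$$

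Thus $a_j=-\hat a\sqrt{L/D}/m$ satisfies $\|X^Ta_j-Ze_j\|^2\le16L\varepsilon/m^2$.

A path supplies such a vector for every $j$. Take the largest $L$ with $\varepsilon<m^2/512$, so that $L=\Theta(\varepsilon^{-1/6})$. By Lemma 7, more than $D/10=\Omega(\varepsilon^{-2/3})$ products with $K_t$ are needed. ∎

## 5. Application: Robust Kernel Regression

Sparse robust kernel regression replaces the Hilbert space norm by the 1-norm of the coefficients. With averaged loss, the problem and its dual are

$$\min_\beta\;\frac1n\|y-K_t\beta\|_1+\lambda\|\beta\|_1,\qquad\max\Big\{y^T\pi\;\Big|\;\|\pi\|_\infty\le\frac1n,\ \|K_t\pi\|_\infty\le\lambda\Big\}.$$

Let $\|y\|_\infty\le1$ and use the Gaussian kernel. An optimal β has $\|\beta\|_1\le1/\lambda$. On an interval of length $h$ we can keep β fixed and scale π by $\lambda/(\lambda+h)$, at a gap of at most $2h/\lambda$. This is the $O(1/\varepsilon)$ bound of Giesen et al. (2014), with a uniform constant. Here the exponent cannot be lowered.

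**Theorem 9.** *Fix $\lambda\le e^{-15}$. Sparse robust regression with the Gaussian kernel and $\gamma\in[1,2]$ encodes $\Omega\big(1/(\varepsilon\log^6(1/\varepsilon))\big)$ bits at accuracy ε.*

*Proof.* Let $N=2^m$ and $\gamma_k=1+k/N$ for $0\le k<N$.

*Comparing indices by inner products.* We fingerprint prefixes, as in communication protocols for comparing integers (Nisan, 1993). Choose a prime $s\in[2m^2,4m^2]$. For $0\le v<N$, let $A(v)\subset\mathbb F_s^2$ be the graph of the polynomial whose coefficients are the binary digits of $v$. These sets have size $s$, and distinct sets share fewer than $m$ points.

Write $k^{(i)}=\lfloor k/2^i\rfloor$, and let $v\oplus1$ be $v$ with its last bit flipped. Define vectors of length $L=ms^2$ by

$$\xi_k=\big(\mathbf 1_{A(k^{(i)})}\big)_{0\le i<m},\qquad a_j=\big((-1)^{j^{(i)}}\mathbf 1_{A(j^{(i)}\oplus1)}\big)_{0\le i<m}.$$

For $k\ne j$, the sets coincide in exactly one block, the one of the most significant differing bit. Hence

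$$\operatorname{sign}(k-j)\;a_j^T\xi_k\ge s-m^2\ge s/2.\tag{8}$$

*The instances.* Let $R$ be a large integer. There are $R$ *sensors* of each type $(\omega,\sigma)\in\{1,\dots,L\}\times\{\pm1\}$, and $2LR$ sensors of a reference type. Sensor $i$ is the point $2e_i+e_{\mathrm{type}(i)}$, where all the vectors $e_i$ and $e_{\mathrm{type}}$ are orthonormal. Every sensor has response one.

Put $r=1/\sqrt{4ms}$. Given $S\subseteq\{0,\dots,N-1\}$, add two *atoms* $(k,\varsigma)$, $\varsigma=\pm1$, for each $k\in S$. They have response zero. The coordinate of atom $(k,\varsigma)$ along type $(\omega,\sigma)$ is

$$\frac{\ln\big(1+\sigma\varsigma r\,\xi_k(\omega)\big)}{2\gamma_k}.$$

The squares of these coordinates sum to at most $2msr^2=1/2$. One extra coordinate completes the atom to a unit vector, and all its other coordinates vanish. The kernel between this atom and a sensor of type $(\omega,\sigma)$ is

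$$e^{-6\gamma}\big(1+\sigma\varsigma r\,\xi_k(\omega)\big)^{\gamma/\gamma_k}.$$

For a reference sensor it is $e^{-6\gamma}$. Between distinct sensors it is at most $e^{-8\gamma}$.

Set $v_j=\lambda e^{6\gamma_j}\le e^{-3}$ and $\eta=1/(64mLN)$. Choose $R$ so large that $n\le5LR$ and $2Ne^{12}/n\le\lambda\eta$ for every $S$. Write $V_S(\gamma)$ for the optimal value.

*The case $j\in S$.* At $\gamma_j$, give both atoms of index $j$ the coefficient $e^{6\gamma_j}/2$. All sensors are fitted exactly, and the atoms contribute a loss of at most $2Ne^{12}/n$. Thus

$$V_S(\gamma_j)\le v_j+\lambda\eta.\tag{9}$$

*The case $j\notin S$.* We construct a dual solution at $\gamma_j$. Give each type $(\omega,\sigma)$ the total weight $v_ja_j(\omega)/(2L)$. Give the reference type the weight $v_j(1+\eta-\mathbf 1^Ta_j/L)$. Spread the weights evenly within each type, and put $\pi=0$ on the atoms. Then

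$$y^T\pi=v_j(1+\eta),\qquad\|\pi\|_1\le3v_j,\qquad\|\pi\|_\infty\le v_j/(LR)\le1/n.$$

At a sensor, $|(K\pi)_i|\le1/n+3\lambda e^{-2}\le\lambda$. At an atom of index $k$, with $\tau=\gamma_j/\gamma_k\in(1/2,2)$, the entry of $K\pi$ is

$$\lambda\Big(1+\eta+\frac{a_j^T\xi_k}{L}\,\chi(\tau)\Big),\qquad\chi(\tau)=\frac{(1+r)^\tau+(1-r)^\tau}2-1=\sum_{i\ge1}\binom{\tau}{2i}r^{2i}.$$

Every term of this series has the sign of $\tau-1$, which is the sign of $j-k$. The first term gives $|\chi(\tau)|\ge r^2/(8N)$, and clearly $|\chi(\tau)|\le1$. By (8),

$$-1\le\frac{a_j^T\xi_k}{L}\,\chi(\tau)\le-\frac{sr^2}{16LN}=-\eta .$$

So π is feasible, and

$$V_S(\gamma_j)\ge v_j+e^6\lambda\eta.\tag{10}$$

Inequalities (9) and (10) encode $N$ bits whenever $\varepsilon\le\lambda\eta$. Since $\eta=\Theta(1/(N\log^6N))$, the theorem follows. ∎

By (5), a path whose dual part has $k$ polynomial pieces of degree $q$ needs $k(q+1)=\tilde\Omega(1/\varepsilon)$.

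Paths with piecewise constant β need $\tilde\Omega(1/\varepsilon)$ pieces as well. Take $S$ to be the even indices. For a fixed near-optimal β, the objective becomes convex in γ after adding a constant multiple of $\gamma^2$. If β were ε-optimal at $\gamma_{j-1}$ and $\gamma_{j+1}$ for an odd $j$, its objective at $\gamma_j$ would be at most $v_j+2\lambda\eta+O(N^{-2})$. For large $N$ this contradicts (10).

## 6. Conclusions

With Hilbert space regularization, a kernel hyperparameter is no harder to track than a regularization parameter. For one hyperparameter, the exponent of $1/\varepsilon$ is $1/2$ for the size of the path and $2/3$ for the number of kernel products. With both an $\ell_1$-loss and an $\ell_1$-regularizer, the size exponent is one. The two standard applications of kernel path tracking thus have different complexities, even for the same Gaussian kernel.

Our lower bounds fix λ and let the sample size grow as ε shrinks. The cost bound concerns deterministic algorithms and uses an analytic family that is not Gaussian. For several hyperparameters, optimality is proved only among paths that select a stored dual solution. Removing these last two restrictions remains open.
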